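# Constant-Factor Weighted Set Cover for Curves and Fat Planar Objects via Bounded Alternation

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-uniform sampling gives a constant-factor approximation for *minimum-weight set cover* when the shallow cell complexity is linear. Many basic geometric families narrowly miss this condition. We show that a different combinatorial property, *bounded alternation*, also suffices. Suppose the elements are given in an order along which the difference of any two columns of the incidence matrix changes sign $O(1)$ times. We give a deterministic polynomial-time $O(1)$-approximation for all such instances, with arbitrary non-negative weights. The result extends to a constant number of suitably compatible orders.

As consequences, we obtain $O(1)$-approximations for weighted cover by locally fat planar objects of constant description complexity, improving on $O(\log^* n)$, and by regions below curves that pairwise meet $O(1)$ times. The first result leads to a classification. Assuming P $\ne$ NP, weighted cover by similar copies of a fixed semialgebraic topological disk has a constant-factor approximation if and only if the shape has no outward cusp.

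## 1 Introduction

An instance of *weighted set cover* consists of a set $X$ of $M$ elements and a family $\mathcal S$ of $N$ subsets of $X$, with weights $w_S\ge 0$. We seek a subfamily of least weight whose union is $X$. In terms of the element–set incidence matrix $A$, the problem is

$$\text{(SC)}\qquad \min\{w^Tx : Ax\ge \mathbf 1,\ x\in\{0,1\}^N\}.$$

The greedy algorithm achieves ratio $1+\ln M$ [10], and geometric instances often allow much better. Clarkson and Varadarajan [12] tied the ratio in the unweighted case to the complexity of the union of the objects, and their bound was later sharpened [3]. Varadarajan [18] introduced quasi-uniform sampling to handle weights. Chan, Grant, Könemann and Sharpe [9] refined his method and made it combinatorial. If every $n$ columns of $A$ induce at most $n\phi(n)k^{O(1)}$ distinct rows with at most $k$ ones, their algorithm has ratio $O(1+\log\phi(N))$. This gives a constant for disks and for other families of linear union complexity.

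Linearity is easily lost. The upper envelope of $n$ line segments can already have $\Omega(n\alpha(n))$ edges, where $\alpha$ is the inverse Ackermann function [19]. Accordingly, the best ratios we know of in the literature are unbounded for several standard families.

- For locally fat planar objects of constant description complexity, the union bound of Aronov, de Berg, Ezra and Sharir [2] gives ratio $O(\log^*N)$. For fat triangles it gives $O(\log\log^*N)$.
- For regions below arcs that pairwise meet at most $s$ times, the ratio is $O(\log(\lambda_{s+2}(N)/N))$, where $\lambda_s$ is the Davenport–Schinzel function. Ratios of this kind also arise in capacitated covering [4].

Constant ratios are known in special cases, such as fat triangles of similar size [12]. Chan and Grant [8] solve the problem exactly for regions below unbounded $x$-monotone curves that pairwise cross at most twice. They also show that it is APX-hard for regions below segments or cubics. There is no PTAS for fat triangles either, unless P = NP [13].

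We obtain a constant ratio for all of these families. Like the theorem of [9], our main theorem assumes only a property of the matrix $A$.

### 1.1 Alternation: geometric and combinatorial

Take two curves that cross $s$ times, and scan the points between them from left to right. Each point lies below exactly one of the curves, and the identity of that curve changes at most $s$ times. We keep only this feature.

**Definition 1.1. (Alternation)** *Fix a linear order on $X$. The* alternation *of two sets is the number of sign changes in the difference of their incidence vectors, with zeros ignored. A family has alternation at most $s$ if every pair of its sets does.*

For example, $(1,1,0,1,0)$ and $(0,1,1,0,0)$ have difference $(+,0,-,+,0)$, so their alternation is two. An individual set may consist of arbitrarily many intervals. Such families have been studied in hypergraph coloring, as $ABAB$-free hypergraphs and their longer analogues [1].

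Fat objects will require several orders at once.

**Definition 1.2.** *Two orders on $X$ are $c$-*compatible *if the following holds for every $m\ge0$. Whenever either order is divided into intervals by $m$ cuts, the other can be divided by at most $cm$ cuts into intervals that each meet at most $c$ of the former intervals.*

*An instance is $c$-*ordered *if it comes with a partition of $\mathcal S$ into at most $c$* classes *and an order on $X$ for each class, such that each class has alternation at most $c$ in its own order and the orders are pairwise $c$-compatible.*

With one class, this just says that the alternation is at most $c$.

**Theorem 1.1.** *For every constant $c$, weighted set cover on $c$-ordered instances has a deterministic polynomial-time $O(1)$-approximation algorithm. The ratio and the exponent of the running time depend only on $c$.*

We do not round a linear program. Instead, we cut an optimal cover into nested subproblems, at a constant-factor increase in weight, so that each subproblem has very few heavy sets. We then show that each heavy set has a substitute of comparable weight in a computable list of polylogarithmic length. All choices of substitutes can therefore be tried, and a dynamic program assembles them.

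### 1.2 Applications

**Fat objects.** An *object* is a compact planar set of positive diameter. It has *constant description complexity* if it is given by a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ with rational coefficients. Following de Berg [6], an object $K$ is *locally $\gamma$-fat* if, for every disk $D$ that is centered in $K$ and does not contain $K$, the component of $K\cap D$ containing the center has area at least $\gamma\cdot\mathrm{area}(D)$.

This class includes all fat convex bodies. Its members may also be non-convex and have holes, and their sizes and orientations are unrestricted.

**Theorem 1.2.** *For every fixed $\gamma>0$, there is a deterministic polynomial-time $O(1)$-approximation algorithm for weighted cover of points in $\mathbb R^2$ by locally $\gamma$-fat objects of constant description complexity.*

The proof makes the problem one-dimensional. Each object splits into $O(1)$ pieces, and the pieces have bounded alternation along one of $O(1)$ space-filling orders.

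For copies of a single shape, Theorem 1.2 reaches the limit of what is possible. Let $K$ be a semialgebraic set, defined over the rationals and homeomorphic to a closed disk. Its boundary is piecewise smooth and has an interior angle in $[0,2\pi]$ at every point. An *outward cusp* is a point where this angle is zero. A *similar copy* of $K$ is its image under a map $z\mapsto az+b$, where $a\ne0$ and $b$ are complex rationals.

**Theorem 1.3.** *Fix such a shape $K$. If $K$ has no outward cusp, weighted cover by given similar copies of $K$ has a polynomial-time $O(1)$-approximation. Otherwise, even the unweighted problem is NP-hard to approximate within any constant.*

The negative half is a short reduction from point–line cover, whose inapproximability was proved recently [17].

**Curves.** The *shadow* of a continuous function on an interval is the set of points on or vertically below its graph. Order $X$ by first coordinate. If two graphs meet at most $s$ times, their shadows have at most $s$ sign changes over the common domain and at most two more outside it.

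**Corollary 1.1.** *For every fixed $s$, weighted cover by shadows of continuous functions whose graphs pairwise meet at most $s$ times has a polynomial-time $O(1)$-approximation.*

No algebraic assumption is needed here, since the algorithm uses only the incidence matrix and the order.

**Facility location.** In uncapacitated facility location, facility $S$ has opening cost $w_S\ge0$ and serves client $x$ at cost $d_S(x)\ge0$. We do not assume a triangle inequality.

**Corollary 1.2.** *For every fixed $s$, uncapacitated facility location has a polynomial-time $O(1)$-approximation if the clients are given in an order along which every difference $d_S-d_{S'}$ changes sign at most $s$ times.*

*Proof.* We use the standard reduction to set cover. If $t_1<\dots<t_q$ are the distinct service costs of client $x$, create elements $(x,1),\dots,(x,q)$. Facility $S$ covers $(x,i)$ when $d_S(x)\le t_i$. For $i<q$, add the singleton $\{(x,i)\}$ with weight $t_{i+1}-t_i$. For each nonempty choice of facilities, the two objectives differ by a fixed non-negative amount, the sum of the values $t_1$.

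Order the elements by client. Two facilities then have alternation at most $s$, and a singleton has alternation at most two with any set. ∎

## 2 Proof of Theorem 1.1

Let $n=M+N$ and assume $c\ge3$. Hidden constants depend only on $c$. Unless another order is named, *intervals* and *cuts* refer to the order of the first class.

We begin with a standard normalization. Guess the largest weight $w^*$ in an optimal cover, and discard all heavier sets. The case $w^*=0$ is trivial. Otherwise, scale so that $w^*=N$, and round each weight up to a power of two that is at least one. The optimum at most triples, and all weights now lie in $[1,2N]$.

For a family $\mathcal F$ and an interval $I$, let $\mathrm{opt}_{\mathcal F}(I)$ be the least weight of a subfamily of $\mathcal F$ that covers $I\cap\bigcup\mathcal F$.

### 2.1 Cutting a cover into intervals

A *Davenport–Schinzel sequence of order $c$* has no two equal adjacent symbols and no alternating subsequence $abab\cdots$ of length $c+2$. We use two known bounds; see Nivasch [16, Theorem 1.2 and Lemma 2.3]. For fixed $c\ge3$, such a sequence on $k$ symbols has length

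$$O\big(k(1+\log^*k)\big).\tag{2.1}$$

If the sequence is a concatenation of at most $m$ blocks, each consisting of distinct symbols, then its length is

$$O\big(k+m(1+\log^*m)^{c-2}\big).\tag{2.2}$$

What matters in (2.2) is that the coefficient of $k$ is constant. Set $h=c^2$ and $\beta=C_0(1+\log^*n)^c$, where $C_0$ is a sufficiently large integer constant.

The first lemma is a form of the representation of these families by curves (cf. [1]).

**Lemma 2.1.** *Let $\mathcal F$ be contained in one class. Each element of $\bigcup\mathcal F$ can be labeled by a set of $\mathcal F$ containing it, so that the labels, read in the order of the class, have no alternating subsequence of length $c+2$.*

*Proof.* List the sets in decreasing lexicographic order of their incidence vectors. Scan $X$. At element $x$, move the sets containing $x$ to the front of the list, preserving their relative order. If there are any such sets, label $x$ by the first.

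Two sets exchange their relative positions only at a sign change of their difference, so they do so at most $c$ times. An alternating subsequence of length $c+2$ would require $c+1$ exchanges. ∎

**Lemma 2.2.** *For every $\mathcal F\subseteq\mathcal S$, there are at most $\beta|\mathcal F|$ cuts such that, for each resulting interval $I$, at most $h$ sets of $\mathcal F$ suffice to cover $I\cap\bigcup\mathcal F$.*

*Proof.* Apply Lemma 2.1 to the part of $\mathcal F$ in each class, and cut the order of that class whenever the label changes. The number of cuts is bounded by (2.1). Transfer these cuts to the first order by compatibility, and overlay the results. Each interval sees at most $c$ labels from each class. ∎

**Lemma 2.3.** *Suppose every set of $\mathcal F$ has weight at most $\theta$. The intervals $I$ formed by any $m$ cuts satisfy*

$$\sum_I\mathrm{opt}_{\mathcal F}(I)\le O(w(\mathcal F))+\beta\theta m.$$

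*Proof.* Assume $m\ge1$, and consider the part of $\mathcal F$ in one class. Divide the order of that class by $m'\le cm$ cuts into blocks, each meeting at most $c$ of the given intervals. Apply Lemma 2.1, and let $\deg(S)$ count the blocks in which $S$ occurs as a label.

Fix $t\ge0$. In each block, keep one occurrence of each label of weight greater than $t$. Deleting at most $m'$ repetitions at block boundaries leaves a Davenport–Schinzel sequence of order $c$. By (2.2),

$$\sum_{S:\,w_S>t}\deg(S)=O\big(|\{S:w_S>t\}|+m(1+\log^*n)^{c-2}\big).$$

Integrating over $0\le t<\theta$ gives

$$\sum_S w_S\deg(S)=O\big(w(\mathcal F)+\theta m(1+\log^*n)^{c-2}\big).$$

Cover each given interval by the labels of its elements. Set $S$ is used at most $c\deg(S)$ times. Summing over the classes proves the lemma. ∎

**Lemma 2.4.** *Suppose every set of $\mathcal F$ has weight at most $\theta$, and let $\tau\ge4\beta\theta$. There are $O(w(\mathcal F)/\tau)$ cuts such that every resulting interval $I$ has $\mathrm{opt}_{\mathcal F}(I)\le\tau$.*

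*Proof.* Take maximal intervals with this property from left to right, and suppose $m$ cuts result. Adding one element increases $\mathrm{opt}_{\mathcal F}$ by at most $\theta\le\tau/4$. Hence every interval but the last has value at least $3\tau/4$. Lemma 2.3 gives $3\tau m/4\le O(w(\mathcal F))+\tau m/4$. ∎

### 2.2 Short lists of substitutes

We now come to the key lemma.

**Lemma 2.5.** *Let $\mathcal G$ be contained in one class, and let the order of that class be divided into $m$ intervals, called* slabs. *In polynomial time we can find $\Lambda\subseteq\mathcal G$ with $|\Lambda|\le(m+1)^{O(1)}\log n$ such that every $S\in\mathcal G$ lies in the union of at most $c+1$ sets of $\Lambda$ and at most $c$ slabs.*

*Proof.* A *tuple* is a family of at most $c+1$ sets of $\mathcal G$. It *represents* $S$ if it covers $S$ outside at most $c$ slabs. A *run* is a nonempty union of consecutive slabs. Let $r=m^{2(c+1)}$.

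We first show that, in any $\mathcal T\subseteq\mathcal G$, all but at most $r$ members are represented by tuples of other members. Call $S\in\mathcal T$ *essential* on a run $J$ if no other member of $\mathcal T$ contains $S\cap J$. If two members are essential on $J$, each has an element in $J$ that the other lacks, so their difference changes sign within $J$. Two members therefore cannot be essential on the same $c+1$ disjoint runs. There are at most $m^2$ runs, so at most $r$ members are essential on $c+1$ disjoint runs.

Let $S$ be any other member. Starting at the first slab, remove the shortest initial run on which $S$ is essential, and repeat for as long as possible. At most $c$ runs are removed. Set aside the last slab of each. What remains consists of at most $c+1$ runs on which $S$ is not essential. Choosing one other member for each of these runs gives a tuple that represents $S$.

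Next we show that every nonempty $\mathcal U\subseteq\mathcal G$ has a subfamily $\mathcal T'$ of fewer than $2r$ sets whose tuples represent at least half of $\mathcal U$. If $|\mathcal U|<2r$, take $\mathcal T'=\mathcal U$. Otherwise we use a sampling argument in the style of Clarkson [11]. Choose $\mathcal T\subseteq\mathcal U$ of size $2r$ and then $S\in\mathcal T$, both uniformly at random. With probability at least $1/2$, a tuple from $\mathcal T'=\mathcal T\setminus\{S\}$ represents $S$. Given $\mathcal T'$, the set $S$ is uniform in $\mathcal U\setminus\mathcal T'$. Since the members of $\mathcal T'$ represent themselves, some outcome $\mathcal T'$ has the required property.

It follows that a single tuple represents at least a $1/(2(2r)^{c+1})$ fraction of $\mathcal U$. We can find the best tuple by enumeration. Repeatedly add to $\Lambda$ the tuple that represents the most sets not yet represented. This ends after $O((2r)^{c+1}\log n)$ rounds. ∎

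We fix the remaining parameters:

$$R=2^{\beta^2},\qquad B=4\beta R,\qquad D=\lceil\log_2 2N\rceil+1,\qquad L=B(D+1).$$

Since $\beta$ is polynomial in $\log^*n$, we have $B=O(\log\log n)$ and $L=O(\log^2n)$.

To use Lemma 2.5, we choose slabs so cheap that the exceptional ones can be covered outright.

**Lemma 2.6.** *Given $Y\subseteq X$, we can compute in polynomial time a list of $(\log n)^{O(1)}$ subfamilies of $\mathcal S$ with the following property. If $\mathcal F$ covers $Y$, $S$ is a heaviest set of $\mathcal F$, and $w(\mathcal F)\le Lw_S$, then some listed family covers $Y\cap S$ and has weight $O(w_S)$.*

*Proof.* We try all $O(\log n)$ possibilities for the weight $\omega$ and the class of $S$. Let $\ell=1+\ln n$. Call an interval $I$ *cheap* if there are at most $h$ sets, each of weight at most $\omega$, such that the greedy algorithm covers the rest of $Y\cap I$ with weight at most $\omega$. This can be tested in polynomial time. When it holds, we obtain a cover of $Y\cap I$ of weight at most $(h+1)\omega$.

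Suppose $\mathcal F$ and $S$ are as in the statement and $w_S=\omega$. At most $4\beta\ell L$ sets of $\mathcal F$ weigh more than $\omega/(4\beta\ell)$. Apply Lemma 2.2 to these sets, and apply Lemma 2.4 with $\tau=\omega/\ell$ to the others. Overlay the cuts. In each resulting interval $I$, at most $h$ sets of $\mathcal F$ leave a part of $Y\cap I$ that has a cover of weight at most $\omega/\ell$. The greedy algorithm has ratio at most $\ell$, so $I$ is cheap. Thus $X$ has a partition into $m_0=O(\beta^2\ell L)$ cheap intervals.

The algorithm finds a partition into the fewest cheap intervals by a shortest-path computation. It skips $\omega$ if there is no such partition of size at most $m_0$. It then greedily divides the order of the guessed class into the fewest slabs that each meet at most $c$ of these intervals. By compatibility, there are $O(m_0)$ slabs.

Apply Lemma 2.5 to the sets of weight $\omega$ in this class. For each choice of at most $c+1$ sets of $\Lambda$ and at most $c$ slabs, list those sets together with the covers of the cheap intervals that meet those slabs. Each listed family has weight at most $(c+1+c^2(h+1))\omega$, and one of them covers $Y\cap S$. ∎

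**Lemma 2.7.** *Given $Y\subseteq X$, we can compute in polynomial time a list $\mathcal L(Y)$ of subfamilies of $\mathcal S$, including the empty family, with the following property. Suppose $\mathcal F$ covers $Y$, and $\mathcal A$ consists of the $b\le B$ heaviest sets of $\mathcal F$, each of weight at least $w(\mathcal F)/L$. Then some $\mathcal K\in\mathcal L(Y)$ covers $Y\cap\bigcup\mathcal A$ and has weight $O(w(\mathcal A))$.*

*Proof.* Start with $Y_1=Y$. At step $j$, branch over all families $\mathcal K_j$ that Lemma 2.6 lists for $Y_j$, and put $Y_{j+1}=Y_j\setminus\bigcup\mathcal K_j$. List $\mathcal K_1\cup\dots\cup\mathcal K_j$ for every branch of length $0\le j\le B$. The number of branches is $(\log n)^{O(B)}=2^{O((\log\log n)^2)}$.

Let $S_1,\dots,S_b$ be the sets of $\mathcal A$ in non-increasing order of weight. Suppose $Y_j$ avoids $S_1,\dots,S_{j-1}$. The remaining sets of $\mathcal F$ then cover $Y_j$, and $S_j$ is a heaviest one. By Lemma 2.6, some $\mathcal K_j$ of weight $O(w_{S_j})$ makes $Y_{j+1}$ avoid $S_j$ too. The lemma follows by induction. ∎

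### 2.3 The algorithm

A *context* is a family $\mathcal H$ of at most $h$ sets. An interval $I$ and a context $\mathcal H$ specify the subproblem of covering $I\setminus\bigcup\mathcal H$. Contexts serve only to name subproblems, and their sets are not bought. Figure 1 gives the algorithm.

---

**Figure 1.** The dynamic program.

1. For all $I$ and $\mathcal H$, set $T_0(I,\mathcal H)=0$ if $I\subseteq\bigcup\mathcal H$, and $T_0(I,\mathcal H)=\infty$ otherwise.
2. For $i=1,\dots,D+1$ and all $I$ and $\mathcal H$, let $Y=I\setminus\bigcup\mathcal H$ and compute
$$T_i(I,\mathcal H)=\min\Big\{w(\mathcal K)+\sum_J T_{i-1}(J,\mathcal H_J)\Big\}.$$
The minimum is over all $\mathcal K\in\mathcal L(Y)$, all partitions of $I$ into intervals $J$, and all contexts $\mathcal H_J$ such that
$$Y\cap J\cap\bigcup\mathcal H_J\subseteq\bigcup\mathcal K.\tag{2.3}$$
3. Return all sets of the families $\mathcal K$ used to attain $T_{D+1}(X,\emptyset)$.

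---

There are $O(DM^2N^h)$ table entries. For a fixed $\mathcal K$, the best context for each $J$ is found by enumeration, and the best partition is then a shortest path. The running time is therefore polynomial.

By (2.3), every element of $Y$ missed by $\mathcal K$ belongs to one of the subproblems $(J,\mathcal H_J)$. By induction, a finite entry $T_i(I,\mathcal H)$ yields a cover of $I\setminus\bigcup\mathcal H$ of at most that weight.

It remains to bound $T_{D+1}(X,\emptyset)$. Let $\mathcal F$ be an optimal cover, and let $\mathrm{opt}$ be its weight. For an offset $u\in\{0,\dots,\beta^2-1\}$, put $\theta_i=2^uR^{i-1}$. Let $\mathcal F_i$ consist of the sets of $\mathcal F$ with weight in $(\theta_{i-1},\theta_i]$, and define $\mathcal F_{>i}$ and $\mathcal F_{<i}$ accordingly. Since $\theta_0<1$ and $\theta_D\ge2N$, the families $\mathcal F_1,\dots,\mathcal F_D$ partition $\mathcal F$. We choose $u$ by a shifting argument, in the spirit of [14].

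**Claim 1.** *For some $u$, we have $\sum_{i=1}^D\theta_i|\mathcal F_{>i}|\le\mathrm{opt}/\beta^2$.*

*Proof.* As $u$ and $i\ge1$ vary, the numbers $\theta_i$ are distinct powers of two. The powers of two below $w_S$ sum to at most $w_S$, since $w_S$ is itself a power of two. Hence the left side, summed over all $\beta^2$ offsets, is at most $\mathrm{opt}$. ∎

Fix this offset. Let $P_{D+1}=\{X\}$, and let $P_0$ be the partition into singletons.

**Claim 2.** *There are partitions $P_D,\dots,P_1$ of $X$ into intervals, each refining the previous one, such that for $1\le i\le D$ and $I\in P_i$:*

(a) *some context $\mathcal H_{i,I}\subseteq\mathcal F_{>i}$ covers $I\cap\bigcup\mathcal F_{>i}$;*

(b) $\mathrm{opt}_{\mathcal F_i}(I)\le4\beta\theta_i$;

(c) $\mathrm{opt}_{\mathcal F_{<i}}(I)\le4\beta D\theta_i$.

*Moreover, $\sum_{i=1}^D\sum_{I\in P_i}\mathrm{opt}_{\mathcal F_i}(I)=O(\mathrm{opt})$.*

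*Proof.* Obtain $P_i$ from $P_{i+1}$ by adding the cuts of Lemma 2.2 for (a), and those of Lemma 2.4 for (b) and for (c). All three properties survive refinement. The number $\nu_i$ of added cuts satisfies

$$\beta\theta_i\nu_i\le\beta^2\theta_i|\mathcal F_{>i}|+O(w(\mathcal F_i))+O(\mathrm{opt}/D).$$

By Claim 1, $\sum_i\beta\theta_i\nu_i=O(\mathrm{opt})$. The partition $P_i$ has $m_i\le\sum_{j\ge i}\nu_j$ cuts. The thresholds grow by a factor of at least two, so

$$\sum_i\beta\theta_im_i\le2\sum_j\beta\theta_j\nu_j=O(\mathrm{opt}).$$

Now apply Lemma 2.3 to each pair $(\mathcal F_i,P_i)$, and sum over $i$. ∎

Put $\mathcal H_{D+1,X}=\emptyset$, and let $\mathcal H_{0,\{x\}}$ consist of one set of $\mathcal F$ containing $x$. Then (a) holds at every level $0\le i\le D+1$.

**Claim 3.** *For $1\le i\le D+1$ and $I\in P_i$,*

$$T_i(I,\mathcal H_{i,I})\le O(\mathrm{opt}_{\mathcal F_i}(I))+\sum_{J\in P_{i-1},\ J\subseteq I}T_{i-1}(J,\mathcal H_{i-1,J}).$$

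*Proof.* For $i=D+1$, all the contexts involved are empty, and we take $\mathcal K=\emptyset$.

Let $i\le D$. By (a), the subproblem is $Y=I\setminus\bigcup\mathcal F_{>i}$. Let $\mathcal A\subseteq\mathcal F_i$ and $\mathcal B\subseteq\mathcal F_{<i}$ attain the optima in (b) and (c). Together they cover $Y$, with weight at most $4\beta(D+1)\theta_i=L\theta_{i-1}$. Every set of $\mathcal A$ weighs more than $\theta_{i-1}$, and no set of $\mathcal B$ does. Also, $|\mathcal A|\le4\beta R=B$ by (b).

Lemma 2.7, applied to the cover $\mathcal A\cup\mathcal B$, gives a family $\mathcal K\in\mathcal L(Y)$ of weight $O(\mathrm{opt}_{\mathcal F_i}(I))$ that covers $Y\cap\bigcup\mathcal F_i$. Since $\mathcal H_{i-1,J}\subseteq\mathcal F_i\cup\mathcal F_{>i}$ and $Y$ avoids $\bigcup\mathcal F_{>i}$, condition (2.3) holds. ∎

The sum in Claim 3 has coefficient one, so losses do not compound across levels. The entries $T_0(\{x\},\mathcal H_{0,\{x\}})$ are zero. Unrolling the recurrence and using Claim 2 gives $T_{D+1}(X,\emptyset)=O(\mathrm{opt})$. This proves Theorem 1.1.

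## 3 Remark on the guarantee

Unlike the guarantee in [9], ours is relative to the integer optimum. It does not bound the integrality gap of (SC). It therefore cannot be inserted into reductions that require LP rounding, such as the one for capacities in [4], and we make no claim about general demands or capacities. The constants in our ratio and running time are very large.

## 4 Proof of Theorem 1.2

Constants now depend on $\gamma$ and on the description complexity. We use standard facts from real algebraic geometry [5]. A set defined by a first-order formula of constant size has constant description complexity, and has $O(1)$ connected components. Its description, and a decomposition of it into smooth cells, can be computed in polynomial time.

We first show that a locally fat object has only a constant number of relevant scales. A *sector* is a closed circular sector.

**Lemma 4.1.** *There is a constant $\delta>0$ with the following property. For every locally $\gamma$-fat object $K$ of constant description complexity, we can compute a set $V$ of $O(1)$ points and a set $\Sigma$ of $O(1)$ positive lengths such that, for each $p\in K$, there is a $\sigma\in\Sigma$ for which*

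- *$\mathrm{dist}(p,V)\le\sigma/\delta$, and*
- *$p$ is the apex of a sector in $K$ of angle $\delta$ and radius $\delta\sigma$.*

*Proof.* Choose $\epsilon$ small in terms of $\gamma$, then $\eta$ small in terms of $\epsilon$, and let $\delta=\epsilon\eta$. In the terms $O(\epsilon)$ and $O(\eta)$ below, the constants are absolute.

By fatness, $K$ is the closure of its interior. Divide $\partial K$ into $O(1)$ arcs that meet only at their endpoints and are smooth elsewhere, so that the tangent direction varies by at most $\eta$ along each arc. Any two chords of one arc then make an angle of at most $\eta$. Let $V$ be the set of endpoints. Let $\Sigma$ consist of $\mathrm{diam}\,K$ and all nonzero distances from points of $V$ to arcs.

By taking limits, it suffices to treat a point $p$ in the interior of $K$. Let $v\in V$ be nearest to $p$, and let $r=|p-v|$. We use the following observation.

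> (∗) In orthonormal coordinates with origin $p$, there cannot be two arcs of slope $O(\epsilon)$ that cross the vertical axis within $2\epsilon r$ of $p$, one above $p$ and one below.

Indeed, no endpoint is closer than $r$ to $p$, so both arcs would pass across the disk of radius $r/2$ about $p$. One side of each arc is outside $K$, so no path in $K$ crosses either arc. The component of $p$ in this disk would then have area $O(\epsilon r^2)$. The disk does not contain $v$, so this contradicts fatness.

*Case 1: some $\sigma\in\Sigma$ lies in $[\eta r,r/\eta]$.* It suffices to find a quarter-disk in $K$ with apex $p$ and radius $\epsilon r$. This is immediate if no arc comes within $\epsilon r$ of $p$. Otherwise, take the horizontal axis parallel to a chord of one such arc. Every arc that comes within $\epsilon r$ of $p$ has slope $O(\epsilon)$, since otherwise it would cross the first arc within distance $r/2$ of $p$.

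Consider the quarter-disks of radius $\epsilon r$ that point straight up and straight down from $p$. An arc meeting the upper one crosses the vertical axis above $p$ and within $2\epsilon r$ of it. The symmetric statement holds for the lower one. By (∗), one of the quarter-disks misses $\partial K$, and hence lies in $K$.

*Case 2: no length of $\Sigma$ lies in $[\eta r,r/\eta]$.* Since $r\le\mathrm{diam}\,K$, there is a least $\sigma\in\Sigma$ greater than $r/\eta$. Choose coordinates with $p=(0,0)$ and $v=(-r,0)$. Let $W^+$ be the sector at $p$ of radius $\sigma/2$ between polar angles $\epsilon/4$ and $\epsilon/2$. Let $W^-$ be its reflection in the horizontal axis.

Suppose an arc meets $W^+$ at a point $q$. Its distance from $v$ is less than $\sigma$, so it contains a point $v'$ within $\eta r$ of $v$. The chord $v'q$ shows that the arc has slope $O(\epsilon)$ and crosses the vertical axis at a point $q'$ within $2\epsilon r$ of $p$. If $q'$ were below $p$, the chord $v'q'$ would have polar angle at most $O(\eta)$, while $q'q$ would have polar angle at least $\epsilon/4$. This is impossible for small $\eta$, so $q'$ is above $p$.

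Symmetrically, an arc meeting $W^-$ passes below $p$. By (∗), one of $W^+$ and $W^-$ misses $\partial K$, and hence lies in $K$. ∎

We next construct the orders. Choose $O(1)$ rational directions around the circle, with consecutive directions at most $\delta/2$ apart. Let $\Gamma_1,\Gamma_2,\dots$ be the closed cones between consecutive directions. Every closed cone of angle $\delta$ at the origin contains some $\Gamma_j$.

*Frame $j$* is a fixed affine coordinate system $(\xi,\zeta)$ in which the vectors of $\Gamma_j$ are those with $\xi\ge0$ and $\zeta\le0$. We translate and uniformly scale each frame so that the whole input lies in $[0,1)^2$. The *cells* of a frame are the half-open dyadic squares in its coordinates. They form a quadtree of parallelograms of fixed shape.

The *Z-order* of a frame [15] compares points by interleaving the binary digits of $\xi$ and $\zeta$. Two properties follow directly from this definition. Every cell is an interval of the order. Also, $p$ precedes $q$ whenever both coordinates of $p$ are smaller than those of $q$.

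**Definition 4.1.** *For an object $K$ and a cell $Q$ of frame $j$, the* piece *of $K$ in $Q$ is $Q\cap U$, where*

$$U=\{p\in\mathbb R^2:(p+\Gamma_j)\cap Q\subseteq K\}.$$

Canonical directions and quadtree-like subdivisions are also used to bound the union complexity of fat objects [2, 6]. The pieces here are designed to fit the Z-order.

**Lemma 4.2.** *Each object is the union of $O(1)$ of its pieces, which can be computed in polynomial time. Any two pieces from the same frame have alternation $O(1)$ in the Z-order of that frame.*

*Proof.* Every piece of $K$ is contained in $K$. For each frame and each $\sigma\in\Sigma$, consider the largest cells of diameter at most $\delta\sigma$, and select those within distance $\sigma/\delta$ of $V$. This selects $O(1)$ cells.

Given $p\in K$, take $\sigma$ and the sector from Lemma 4.1. Choose $j$ so that the directions of the sector include $\Gamma_j$. Let $Q$ be the cell containing $p$ that was selected for $j$ and $\sigma$. Then $(p+\Gamma_j)\cap Q$ lies in the sector, so $p$ belongs to the piece of $K$ in $Q$.

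Now consider two pieces $Q\cap U$ and $Q'\cap U'$ of frame $j$. Both $U$ and $U'$ are closed under adding vectors of $\Gamma_j$. If $p\in U\setminus U'$ and $q\in U'\setminus U$, then neither $q-p$ nor $p-q$ is in $\Gamma_j$. Hence one of $p,q$ is strictly smaller than the other in both coordinates. In particular, their $\xi$-coordinates differ, and the Z-order compares them as $\xi$ does.

The projections of $U\setminus U'$ and $U'\setminus U$ to the $\xi$-axis are thus disjoint. Each projection has constant description complexity, so it is a union of $O(1)$ intervals. A sequence that increases in Z-order and alternates between the two differences also increases in $\xi$, so it has length $O(1)$.

This bounds the number of sign changes within $Q\cap Q'$. Since $Q$ and $Q'$ are intervals, there are at most two further changes. ∎

**Lemma 4.3.** *The Z-orders of any two frames are $O(1)$-compatible on $X$.*

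*Proof.* Divide the first order into parts by $m\ge1$ cuts. Let $C$ consist of the $m$ elements that immediately follow the cuts. An interval of the first order that avoids $C$ meets at most one part.

For a cell $Q$ of the second frame with Euclidean diameter $d$, let $C(Q)$ be the set of points of $C$ within distance $d$ of $Q$. Call $Q$ *critical* if $\mathrm{diam}\,C(Q)\ge d/4$.

There are $O(m)$ critical cells. To see this, use the well-separated pair decomposition [7]. It supplies $O(m)$ pairs $(a,b)$ such that any two distinct points $p,q\in C$ satisfy $|p-a|,|q-b|\le|p-q|/4$ for one of the pairs. For a critical cell $Q$, apply this to a farthest pair of $C(Q)$. Then $Q$ has diameter $\Theta(|a-b|)$ and lies within distance $O(|a-b|)$ of $a$. Each pair $(a,b)$ therefore accounts for $O(1)$ critical cells.

Cut the second order at both ends of every child of every critical cell. This makes $O(m)$ cuts. We show that each resulting interval $I$ meets $O(1)$ parts.

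Among the root and the children of critical cells, let $Q$ be the smallest cell containing $I$, and let $d$ be its diameter. The interval $I$ meets no critical cell contained in $Q$, because otherwise it would lie in a child of that cell. In particular, $Q$ is not critical, so $\Delta=\mathrm{diam}\,C(Q)<d/4$.

If $\Delta>0$, then every $p\in I$ is at distance greater than $\Delta$ from $C(Q)$. Otherwise all of $C(Q)$ would be within $2\Delta$ of $p$. The cell containing $p$ with diameter in $[2\Delta,4\Delta)$ would then be a critical cell inside $Q$.

We now use cells of the first frame. Among the largest cells of diameter at most $d$, call those meeting $I$ *outer*. There are $O(1)$ outer cells, and every point of $C$ in them belongs to $C(Q)$.

If $\Delta>0$, take the largest cells of diameter at most $\Delta$, and delete those meeting $C(Q)$ from the outer cells. This deletes $O(1)$ cells and no point of $I$. If $C(Q)$ has at most one point, delete just $C(Q)$. In either case, what remains of the outer cells is a union of $O(1)$ intervals of the first order. These intervals avoid $C$ and contain all but at most one point of $I$. Hence $I$ meets $O(1)$ parts. ∎

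To finish, replace each object by the pieces from Lemma 4.2, each with the weight of the object. The optimum grows by at most a constant factor, and any cover by pieces gives a cover by objects of no greater weight. Group the pieces into classes by frame. By Lemmas 4.2 and 4.3, the new instance is $O(1)$-ordered. Theorem 1.2 now follows from Theorem 1.1.

## 5 Proof of Theorem 1.3

Suppose $K$ has no outward cusp. Near a boundary point with interior angle in $(0,2\pi)$, the set $K$ is the region on one side of a Lipschitz graph. Near a point with angle $2\pi$, it is the union of two such regions. By compactness, every point of $K$ is the apex of a sector in $K$ of some fixed angle and radius.

A disk that is centered in $K$ and does not contain $K$ has radius at most $\mathrm{diam}\,K$. It therefore meets the sector at its center in a connected set that occupies a constant fraction of its area. Thus $K$ and all its similar copies are locally $\gamma$-fat for a fixed $\gamma$, and Theorem 1.2 applies.

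Now suppose $K$ has an outward cusp. We reduce from *point–line cover*, which asks for the fewest lines covering a given set of rational points in the plane. For every constant $\rho\ge1$, approximating this problem within $\rho$ is NP-hard [17]. We may restrict attention to lines through two input points. It suffices to construct, for each such line, a similar copy of $K$ containing exactly the same input points.

In suitable coordinates near the cusp, $K$ is the set $\{x\ge0,\ f(x)\le y\le g(x)\}$. Here $f$ and $g$ are semialgebraic, $f(x)<g(x)$ for $x>0$, and $f,g,f',g'$ all tend to zero as $x\to0$. Move the origin to the midpoint of the vertical section at $x$, and magnify by $1/(g(x)-f(x))$.

The width $g(x)-f(x)$ is $o(x)$, and the slopes tend to zero. Hence, for every $t\ge2$ and all sufficiently small $x$, the following holds within distance $t$ of the origin: the magnified copy contains the strip $|y|\le1/4$ and is contained in the strip $|y|\le1$. Semialgebraic functions of one variable have polynomial growth, so both $x$ and $g(x)-f(x)$ can be taken to be at least $t^{-O(1)}$.

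Given a line, scale the input so that all points off the line are at distance at least two from it. The input then fits in a disk centered on the line, whose radius has polynomially many bits. Let $t$ be twice this radius (and at least two), and align the strip with the line. The copy of $K$ contains exactly the input points on the line. The margins allow us to round the similarity to rational coefficients with polynomially many bits. This gives a polynomial-time reduction that preserves the optimum, and completes the proof.
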